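# ARBITRARILY ACCURATE FISHER COMPRESSION CAN SLOW FEDERATED NATURAL POLICY GRADIENT: LOWER BOUNDS AND A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated natural policy gradient with eigendecomposition (FedNPG-ED) transmits a few leading eigenpairs of the Fisher matrix and replaces the other eigenvalues by one scalar. In least squares, such compression is harmless when the discarded eigenvalues are nearly equal. We show that this principle fails for the linear quadratic regulator (LQR), even without sampling error. For every $\epsilon\in(0,1/4]$ and every large initial optimality gap $\Delta_0$, we construct a plant, with dimension and coefficients polynomially bounded in $\Delta_0$, whose discarded eigenvalues lie in $[1-\epsilon,1+\epsilon]$ throughout training. The uncompressed method finds the optimum in one round. The compressed method needs $\Omega((\epsilon^2\Delta_0)^{1/3})$ rounds to reduce the gap fourfold, provided that its gap remains $O(\Delta_0)$ along the way. This holds for all nonnegative step-size and momentum schedules and all positive scalars up to the first discarded eigenvalue. Conversely, on every LQR plant with positive definite weights and noise covariance, relative distortion below an explicit threshold preserves stability and linear convergence at a step size of the uncompressed order. On a normalised class containing our examples, the threshold is of order $\Delta_0^{-1/2}$. Exceeding it by a constant factor can make the same step size destabilise the plant in one round.

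## 1 INTRODUCTION

The natural policy gradient (NPG) preconditions the policy gradient by the Fisher information matrix (FIM). In a federation, this matrix is expensive to transmit. Anonymous (2027), which we call the source paper, proposes FedNPG-ED: each agent sends $q$ leading eigenpairs and a scalar $p$ that replaces the remaining eigenvalues. That paper argues that the uncompressed rate is preserved for LQR. It recommends choosing $q$ so that the relative distortion of the FIM meets a prescribed tolerance.

One would expect compression to cost something when the discarded spectrum is ill-conditioned. We ask about the most favourable case. If the discarded spectrum is almost flat, must FedNPG-ED be almost as fast as uncompressed FedNPG?

The answer is no, for every fixed positive tolerance. Compression can introduce a feedback gain that costs little under the current policy but amplifies every later change of policy. The problem then becomes ill-conditioned during training, although the compressed FIM remains accurate. We turn this effect into a lower bound and determine the accuracy that prevents it.

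### 1.1 Related Work

**Spectral compression.** The approximation originates in convex optimisation (Erdogdu & Montanari, 2015; Dal Fabbro et al., 2024). For centralised least squares, the latter obtain the optimal contraction factor $(\lambda_{q+1}-\lambda_n)/(\lambda_{q+1}+\lambda_n)$. For the spectra in our examples this factor is at most $\epsilon$.

**Exact and inexact NPG for LQR.** Fazel et al. (2018) prove global convergence, and Bu et al. (2019) show that suitably sized exact steps decrease the value matrix monotonically. Analyses of inexact NPG and policy iteration require errors below problem-dependent levels (Fazel et al., 2018; Pang & Jiang, 2020; Ju et al., 2022; Cui et al., 2025). These are sufficient conditions. They leave open whether a small constant relative error in the preconditioner would suffice when the gradient is exact, or whether tuning could compensate for it.

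**Negative results.** Li et al. (2021) prove exponential lower bounds for unpreconditioned softmax policy gradient. Kunstner et al. (2019) exhibit failures of the empirical Fisher matrix, which can be far from the true one. Ziemann et al. (2022) and Bhattacharjee et al. (2026) bound the statistical cost of estimating gradients and natural gradient steps. We know of no earlier unbounded separation in LQR between exact NPG and NPG with an arbitrarily accurate preconditioner.

**Borrowed techniques.** We adapt the chain construction of first-order lower bounds (Nesterov, 2004). Here the chain enters the curvature only through the compression error. Our upper bound weights the value function by the optimal stationary distribution, as in Lan (2023).

### 1.2 Our Contributions

1. We construct plants that FedNPG solves in one round and on which the discarded eigenvalues lie in $[1-\epsilon,1+\epsilon]$. Any compressed run that reduces the gap fourfold in fewer than $T$ rounds must pass through a gap of $\Omega(\epsilon^2\Delta_0^2/T^3)$. Step sizes and momentum may be arbitrary nonnegative numbers (Theorem 1).
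2. If steps are bounded by the inverse local curvature and the cost never exceeds its initial value, six states suffice to force $\Omega(\epsilon^2\Delta_0)$ rounds before the gap reaches one (Theorem 2).
3. We give a sufficient distortion tolerance for general LQR plants (Theorem 3). On a normalised class, it is optimal up to a constant factor for the stated step size (Corollary 1).

**Scope and limitations.** We use exact gradients and FIMs, and scalars $0<p\le\lambda_{q+1}$. The lower bounds concern FedNPG-ED and its momentum variants, not arbitrary protocols. The hard plants are stable but not controllable, have $\|A\|_2=\Delta_0^4$, and in Theorems 1 and 2 include inputs that affect only the cost.

## 2 PROBLEM STATEMENT

### 2.1 Background

Each agent controls $x_{t+1}=Ax_t+Bu_t+w_t$ with policy $u_t\sim\mathcal N(-Kx_t,\Sigma_\sigma)$, noise $w_t\sim\mathcal N(0,\Sigma_w)$ and stage cost $x^\top Qx+u^\top Ru$. Write $W=\Sigma_w+B\Sigma_\sigma B^\top$ and $A_K=A-BK$. For a stabilising gain $K$, define

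$$\mathcal T_K(Y)=\sum_{j\ge0}A_K^jY(A_K^j)^\top,\qquad \Sigma_K=\mathcal T_K(W),\qquad P_K=Q+K^\top RK+A_K^\top P_KA_K,$$

$$H_K=R+B^\top P_KB,\qquad E_K=H_KK-B^\top P_KA .$$

The average cost $\mathcal J$ has gradient $2E_K\Sigma_K$. A star denotes evaluation at the optimal gain $K_*$, where $E_*=0$. Put

$$X_K=P_K-P_*,\qquad \Delta(K)=\mathcal J(K)-\mathcal J(K_*)=\operatorname{tr}(X_KW),\qquad \Delta_k=\Delta(K_k).$$

For stabilising $K$ and $K'=K+\delta$, subtracting the Lyapunov equations gives the standard identity (Fazel et al., 2018)

$$P_{K'}-P_K=\sum_{j\ge0}(A_{K'}^j)^\top\big(\delta^\top E_K+E_K^\top\delta+\delta^\top H_K\delta\big)A_{K'}^j. \tag{1}$$

We write $|\cdot|$ for the Euclidean norm and $\|Z\|_Y^2=\operatorname{tr}(ZYZ^\top)$.

### 2.2 Federated RL Problem Setup

The FIM equals $\Sigma_K\otimes\Sigma_\sigma^{-1}$, and the source paper compresses its first factor. With exact quantities and common $q,p$, all agents send the same message, so their number is immaterial.

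Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma_K$. The matrix $\widehat\Sigma_K$ has the same eigenvectors, with $\lambda_{q+1},\dots,\lambda_n$ replaced by $p\in(0,\lambda_{q+1}]$. FedNPG-ED updates

$$K_{k+1}=K_k-\eta_k\nabla\mathcal J(K_k)\widehat\Sigma_{K_k}^{-1}
=K_k-\frac{2\eta_k}{p_k}G_k,\qquad G_k:=p_kE_{K_k}\Sigma_{K_k}\widehat\Sigma_{K_k}^{-1}. \tag{2}$$

Uncompressed FedNPG is $K_{k+1}=K_k-2\eta_kE_{K_k}$.

**Distortion.** The distortion of a round is $\lambda_{q+1}/\min\{p,\lambda_n\}-1$. For $p\le\lambda_n$, this is the quantity controlled by the source paper's guideline. Distortion at most $D$ implies

$$(1+D)^{-1}\Sigma_K\preceq\widehat\Sigma_K\preceq(1+D)\Sigma_K.$$

**Runs.** A *run* is any sequence satisfying

$$K_{k+1}=K_k-\sum_{j\le k}\omega_{kj}G_j,\qquad \omega_{kj}\ge0,\qquad 0<p_j\le\lambda_{q+1}(\Sigma_{K_j}). \tag{3}$$

The coefficients may be chosen with full knowledge of the plant. Runs include (2) with line search or with the source paper's normalised step. They also include the broadcast gains of heavy-ball and Nesterov methods with nonnegative momentum.

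## 3 PROPOSED HARD INSTANCES

Fix an integer $T\ge1$, a number $\epsilon\in(0,1/4]$ and $\Delta_0\ge16$. Set $L=\Delta_0^4$. We define an instance $\mathcal P_T$ with $2T+4$ states.

**Plant.** The state is $(d,c,y,e)$ and the input is $(u^1,u^2)$. Here $d,c$ are scalars, $y,e,u^1$ have entries indexed by $0,\dots,T$, and $u^2$ has entries indexed by $1,\dots,T$. The dynamics are

$$d^+=w^d,\qquad c^+=Ld+w^c,\qquad y^+=-u^1+w^y,\qquad e^+=w^e.$$

Take $Q=I/2$, $R=\operatorname{diag}(I/2,I)$, $\Sigma_\sigma=I/2$ and

$$W=\operatorname{diag}(1,W_\circ),\qquad W_\circ(c,y,e)=(c,\;y+\epsilon e,\;e+\epsilon y).$$

This corresponds to $\Sigma_w=W-BB^\top/2\succ0$.

**Initial gain.** A gain is *structured*, written $K=(f,V)$, if its mean inputs are

$$u^1=-fd,\qquad u^2=-V_cc-V_yy-V_ee,\qquad\text{where }V=(V_c,V_y,V_e).$$

Define $C\in\mathbb R^{T\times(T+1)}$ by

$$(Cf)(1)=f(0)/\sqrt T-f(1),\qquad (Cf)(i)=f(i-1)-f(i)\quad(2\le i\le T).$$

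With $b=\sqrt{\Delta_0/2}$ and $a=b/\|C\|_F$, the initial gain is

$$f_0=(b,0,\dots,0)^\top,\qquad V_0=(0,0,aC).$$

**Mechanism.** Both $c$ and $y$ record the previous value of $d$. The combination $y-fc/L$ cancels that value and has covariance close to the identity. Compression turns an $\epsilon$-fraction of the update of $V_e$ into feedback on this combination. The feedback is cheap while $f$ stays fixed, but it amplifies any change in $f$.

## 4 THEORETICAL RESULTS

**Theorem 1 (Lower bound for all schedules).** *On $\mathcal P_T$ with $q=1$, the following hold.*

1. *The initial gap is $\Delta_0$. FedNPG with constant step $\eta$ gives $K_k-K_*=(1-2\eta)^k(K_0-K_*)$, so $\eta=1/2$ reaches the optimum in one round.*
2. *At every iterate of every run, all discarded eigenvalues lie in $[1-\epsilon,1+\epsilon]$. Every $p\in[\lambda_n,\lambda_2]$ therefore gives distortion at most $3\epsilon$.*
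3. *If a run satisfies $\Delta_\ell\le\Delta_0/4$ for some $\ell<T$, then*

$$\max_{k\le\ell}\Delta_k\ \ge\ \frac{\epsilon^2\Delta_0^2}{10^7\,T^3}. \tag{4}$$

*Proof.* See Appendix A.3. ∎

**Theorem 2 (Lower bound for curvature-limited steps).** *On the six-state instance $\mathcal P_1$, consider (2) with $q=1$ and $0\le\eta_k/p_k\le1/\|H_{K_k}\|_2$. If $\Delta_k\le\Delta_0$ for all $k\le\ell$ and $\Delta_\ell\le1$, then $\ell\ge10^{-7}\epsilon^2\Delta_0$.*

*Proof.* See Appendix A.4. ∎

**Remark 1 (Other truncation levels).** Both theorems extend to any prescribed $q\ge1$. Append $q-1$ decoupled states consisting of fresh noise with variance 2. These use up the extra eigenpairs, the gains on them remain zero, and the other updates are unchanged.

**Remark 2 (Relation to the source analysis).** The source paper derives stability from a bound on the cost along the run, which is the quantity in (4). We do not use its convergence theorem. Its equation (105) replaces $\lambda_{\min}(\widehat\Sigma^{-1})$ by $1/p$, which is the largest eigenvalue of that matrix. Theorem 1 shows that no correction can bound the slowdown relative to FedNPG by a function of the distortion alone while keeping the gap $O(\Delta_0)$.

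We next give a sufficient accuracy.

**Assumption 4.1.** *The matrices $Q,R,W$ are positive definite, and $K_0$ is stabilising.*

Let $\tau\ge1$ be the least number with $\mathcal T_*(\Sigma_*)\preceq\tau\Sigma_*$. It measures the memory of the optimal closed loop. Define

$$\gamma=\max_\theta\big\|(e^{\mathrm i\theta}I-A_*)^{-1}BH_*^{-1/2}\big\|_2,\qquad \mu=\lambda_{\min}(\Sigma_*),$$

$$\Phi(K)=\operatorname{tr}(X_K\Sigma_*),\qquad \Phi_k=\Phi(K_k),\qquad \Lambda=\gamma^2\Phi_0/\mu.$$

Since $\Sigma_*\succeq W$, we have $\Phi(K)\ge\Delta(K)$.

**Theorem 3 (Sufficient accuracy).** *Under Assumption 4.1, run (2) with a constant step $0<\eta\le1/(4\|H_{K_0}\|_2)$. Suppose that every round has distortion at most*

$$D\le\frac1{8\sqrt\tau\,(1+\sqrt\Lambda)}. \tag{5}$$

*Then all iterates are stabilising, and*

$$\Delta_k\le\Phi_k\le\Big(1-\frac{3\eta\,\lambda_{\min}(H_*)}{2\tau}\Big)^k\Phi_0 .$$

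*Proof.* See Appendix A.5. ∎

Call an instance *normalised* if $H_{K_0}=H_*=I$, $\tau\le2$, $\gamma\le1$, $\mu\ge3/4$ and $\Phi_0=\Delta_0$.

**Corollary 1 (Sharp threshold).** *Let $\Delta_0\ge256$ and $0<D\le3/4$, and consider normalised instances with initial gap $\Delta_0$.*

1. *Suppose $D\le1/(16\sqrt{\Delta_0})$. On every such instance, (2) with $\eta=1/4$ and distortion at most $D$ remains stabilising, keeps $\Delta_k\le\Delta_0$, and achieves $\Delta_7\le\Delta_0/4$.*
2. *Suppose $D\ge12/\sqrt{\Delta_0}$. On one such instance with three states, the first update with $q=1$, $p=\lambda_n$ and $\eta=1/4$ has distortion at most $D$ and is destabilising.*
3. *For each $M\ge1$, there is such an instance on which $q=1$, $p=\lambda_n$ always gives distortion at most $D$, yet every run with $q=1$ and gaps at most $M\Delta_0$ needs at least*
$$\Big\lfloor\big(D^2\Delta_0/(10^8M)\big)^{1/3}\Big\rfloor$$
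*rounds to reach gap $\Delta_0/4$.*

*Proof.* See Appendix A.6. ∎

## 5 CONCLUSIONS AND FUTURE WORKS

No fixed spectral tolerance makes FedNPG-ED as fast as FedNPG while keeping the gap within a constant factor of its initial value. On normalised instances, the transition occurs when $D^2\Delta_0$ is of order one. The tolerance used to select $q$ must therefore shrink as the initial controller gets worse.

**Limitations.** We have not determined the optimal exponent of $D^2\Delta_0$ above the threshold. Finite samples and updates with negative coefficients in (3) are also outside our results.

## A THEORETICAL PROOFS

### A.1 Technical Lemmas

For a structured gain $(f,V)$, put

$$v=(L,f,0),\qquad m=Vv,\qquad S=W_\circ+vv^\top .$$

Let $(\lambda_1,\hat v)$ be the leading eigenpair of $S$, with $|\hat v|=1$, and set $N=S-(\lambda_1-p)\hat v\hat v^\top$.

**Lemma 1.** *On $\mathcal P_T$, we have $K_*=0$. Every structured gain is stabilising and satisfies*

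$$\Sigma_K=\operatorname{diag}(1,S),\qquad \Delta(K)=|f|^2+|m|^2+\|V\|_{W_\circ}^2,$$

$$H_K=\operatorname{diag}(I+V_y^\top V_y,\,I),\qquad E_K=(f+V_y^\top m,\ V).$$

*For $q=1$, its direction in (2) is $G=(f+V_y^\top m,\ VN)$. Hence every run stays structured. The instance is normalised and has initial gap $\Delta_0$.*

*Proof.* We have $A^2=0$, $AB=0$ and $B^\top A=0$. At $K=0$ this gives $P=(I+A^\top A)/2$, $E=0$ and $H=I$. By (1), $K_*=0$.

For structured $K$, we have $A_Kx=(0,vd)$, so $A_K^2=0$. This proves stability and the formula for $\Sigma_K$. By (1),

$$X_K=K^\top K+A_K^\top K^\top KA_K=\operatorname{diag}(|f|^2+|m|^2,\ V^\top V).$$

Now use $\Delta=\operatorname{tr}(X_KW)$, $H_K=I+B^\top X_KB$ and $E_K=K-B^\top X_KA_K$. The formula for $G$ follows from $p\Sigma_K\widehat\Sigma_K^{-1}=\operatorname{diag}(1,N)$.

At $K_0$ we have $m=0$ and $V_y=0$, so the gap is $2b^2=\Delta_0$ and $H_{K_0}=I$. Moreover,

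$$\Sigma_*=W+AWA^\top,\qquad \mathcal T_*(\Sigma_*)=W+2AWA^\top,$$

so $\mu\ge3/4$ and $\tau\le2$. Since $AB=0$, we have $\gamma=\|B\|_2=1$. Finally, $X_{K_0}A=0$ gives $\Phi_0=\Delta_0$. ∎

The matrix $\Sigma_K$ is a positive rank-one update of $W$. By interlacing, its discarded eigenvalues lie in $[1-\epsilon,1+\epsilon]$. In particular, $p\le5/4$.

**Lemma 2.** *If $|f|\le\Delta_0$, then $|Nv-pv|\le1/L$. Also, $|(N-W_\circ)h|\le9\Delta_0^{-3}|h|$ for every $h$ whose $c$-entry is zero.*

*Proof.* Let $\Pi=I-\hat v\hat v^\top$ and $\sigma=v^\top\hat v\ge0$. From

$$|v|^2+1-\epsilon\le\lambda_1\le\sigma^2+1+\epsilon$$

we obtain $\sigma\ge L/2$. Projecting the eigenvalue equation gives $\sigma\Pi v=-\Pi(W_\circ-I)\hat v$, so $|\Pi v|\le1/(2L)$. All eigenvalues of $N$ lie in $(0,5/4]$, and $(N-pI)v=(N-pI)\Pi v$. This proves the first bound.

Let $|h|=1$ with zero $c$-entry. Since $\sigma\hat v=v-\Pi v$, we have $|\hat v^\top h|\le3\Delta_0/L$. The vector $W_\circ h$ also has zero $c$-entry, and its norm is at most $5/4$. Using $N=\Pi S\Pi+p\hat v\hat v^\top$,

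$$(N-W_\circ)h=(p\hat v-\Pi W_\circ\hat v)\,\hat v^\top h-\hat v\,\hat v^\top W_\circ h+\Pi v\,(\Pi v)^\top h.$$

The norm is at most $(\tfrac54+\tfrac14+\tfrac54)\,3\Delta_0/L+1/(4L^2)\le9\Delta_0/L$. ∎

Put $\zeta=11\Delta_0^{-2}$. If $\Delta(K)\le\Delta_0^2$, Lemma 1 gives $|f|,|m|\le\Delta_0$ and $\|V\|_F\le1.2\Delta_0$. Lemma 2 then yields

$$\big\|\big((VN)_y,(VN)_e\big)-(V_y+\epsilon V_e,\ V_e+\epsilon V_y)\big\|_F\le\zeta. \tag{6}$$

**Lemma 3.** *Under Assumption 4.1, let $K$ be stabilising and $Y\succeq0$. For every matrix $Z$ and input vector $u$,*

$$\big|\,\|Z\|_{\mathcal T_K(Y)}-\|Z\|_{\mathcal T_*(Y)}\big|\le\gamma\|Z\|_F\sqrt{\operatorname{tr}(X_KY)}, \tag{7}$$

$$\sum_{j\ge0}|A_K^jBu|^2\le\gamma^2\,u^\top H_Ku. \tag{8}$$

*Proof.* Drive stationary processes $x^+=A_Kx+w$ and $x_*^+=A_*x_*+w$ with the same white noise of covariance $Y$. Their difference satisfies $\xi^+=A_*\xi-B(K-K_*)x$. The spectral representation and (1) give

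$$\mathbb E|\xi|^2\le\gamma^2\,\mathbb E|H_*^{1/2}(K-K_*)x|^2=\gamma^2\operatorname{tr}(X_KY).$$

The triangle inequality in $L^2$ proves (7).

The sequence $A_K^jBu$ is the response of $(A_*,B)$, started at zero, to the input $u$ followed by the inputs $-(K-K_*)A_K^jBu$. By (1), these inputs have $H_*$-weighted energy $u^\top(H_*+B^\top X_KB)u=u^\top H_Ku$. Parseval's identity proves (8). ∎

### A.2 Key Lemmas

Define

$$z=(1,T^{-1/2},\dots,T^{-1/2})^\top\in\mathbb R^{T+1},\qquad r(i)=\sqrt T+\frac{i-1}{\sqrt T}\quad(1\le i\le T).$$

Direct calculation gives $|z|^2=2$, $|r|\le2T$, $\|C\|_F^2\le2T$, and

$$Cz=0,\qquad r^\top Cf=z^\top f\ \text{ whenever }f(T)=0,\qquad ab\ge\frac{\Delta_0}{\sqrt{8T}}. \tag{9}$$

**Lemma 4 (One new entry per round).** *In every run, $f_k(i)=0$ for $i>k$.*

*Proof.* Let $\mathcal Z_k$ be the coordinate subspace belonging to $c$ and to entries $0,\dots,k$ of $y$ and $e$. Let $\mathcal M_k$ be the linear space of structured gains satisfying three conditions:

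- $f(i)=0$ for $i>k$;
- rows $i\le k$ of $V$ lie in $\mathcal Z_k$;
- each row $i>k$ is supported on entries $i-1,i$ of $y$ and $e$.

These spaces are nested, and $K_0\in\mathcal M_0$.

Suppose $K\in\mathcal M_k$. The space $\mathcal Z_k$ contains $v$ and is invariant under $W_\circ$. On its orthogonal complement, $S=W_\circ$ has eigenvalues smaller than $\lambda_1$. Thus $\hat v\in\mathcal Z_k$, and $N$ preserves $\mathcal Z_k$ and equals $W_\circ$ on $\mathcal Z_k^\perp$.

Rows $i\ge k+2$ of $V$ lie in $\mathcal Z_k^\perp$. For these rows $m(i)=0$, and multiplication by $N$ preserves their permitted support. The other rows lie in $\mathcal Z_{k+1}$, which $N$ preserves. Hence $G=(f+V_y^\top m,VN)\in\mathcal M_{k+1}$. Induction using (3) gives $K_k\in\mathcal M_k$. ∎

Write

$$K_k=K_0-\sum_{j<k}\Omega_{kj}G_j,\qquad \Omega_{kj}=\sum_{i=j}^{k-1}\omega_{ij},\qquad \Gamma_k=\sum_{j<k}\Omega_{kj}.$$

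The total step $\Gamma_k$ is nondecreasing. Call $k$ *early* if $\Gamma_k\le1/10$.

**Lemma 5 (Early rounds).** *Suppose $\epsilon^2\Delta_0\ge10^7T^3$, the index $k$ is early, and $\Delta_j\le\Delta_0^2$ for $j\le k$. Then:*

- *(a) $\|(V_kN_k)_y-a\phi_kC\|_F\le3\zeta$ for some $\phi_k\in[0.8\epsilon,\epsilon]$;*
- *(b) $z^\top(f_k+V_{y,k}^\top m_k)\in[0.8b,1.1b]$;*
- *(c) $\Delta_k>\Delta_0/4$.*

*Proof.* Define scalars by

$$(\beta_k,\alpha_k)=(0,1)-\sum_{j<k}\Omega_{kj}(\beta_j+\epsilon\alpha_j,\ \alpha_j+\epsilon\beta_j).$$

We claim that, at early indices,

$$\alpha_k\in[0.9,1],\qquad \beta_k\in[-0.1\epsilon,0],\qquad \|(V_{y,k},V_{e,k})-a(\beta_kC,\alpha_kC)\|_F\le\zeta. \tag{10}$$

This holds at $k=0$. If it holds at $j$, then $\phi_j:=\beta_j+\epsilon\alpha_j\in[0.8\epsilon,\epsilon]$ and $\alpha_j+\epsilon\beta_j\in[0,1]$. By (6), the $(y,e)$-block of $V_jN_j$ differs from $a(\phi_jC,(\alpha_j+\epsilon\beta_j)C)$ by at most $\frac54\zeta+\zeta\le3\zeta$. Summing with nonnegative weights of total at most $1/10$ proves (10) by induction. It also proves (a).

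Since $Cz=0$, (10) gives $|z^\top V_{y,k}^\top m_k|\le\sqrt2\,\zeta\Delta_0\le1$. Also $z^\top f_0=b>2000$. If (b) holds at all earlier indices, then $z^\top f_k\in[0.89b,b]$. This proves (b) by induction.

Finally, $\Delta_k\ge\frac34\|V_{e,k}\|_F^2\ge\frac34(0.9b-\zeta)^2>\Delta_0/4$. ∎

### A.3 Proof of Theorem 1

For every multiple $K$ of $K_0$, we have $V_y=0$, so Lemma 1 gives $E_K=K$. This proves part 1. Part 2 follows from the interlacing observation after Lemma 1 and $2\epsilon/(1-\epsilon)\le3\epsilon$. We prove part 3 in three steps.

**Step 1: Leaving the early phase.** Let $\rho^2=\max_{j\le\ell}\Delta_j\ge\Delta_0$. Inequality (4) is immediate if $\rho>\Delta_0$ or $\epsilon^2\Delta_0<10^7T^3$, so assume neither holds.

By Lemma 5(c), $\ell$ is not early. Let $k\le\ell$ be the first index that is not early, and put $\Gamma=\Gamma_k>1/10$. All directions used to form $K_k$ come from early indices. Lemma 5(b) therefore gives

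$$z^\top(f_j-f_k)\ge0.8b\,(\Gamma-\Gamma_j)\qquad(j<k). \tag{11}$$

**Step 2: The accumulated error.** Since $V_0v_k=0$ and $v_k=v_j-(0,f_j-f_k,0)$,

$$m_k=V_kv_k=\sum_{j<k}\Omega_{kj}\big[(V_jN_j)_y(f_j-f_k)-V_jN_jv_j\big].$$

Lemma 2 gives $|V_jN_jv_j|\le\frac54\rho+1.2\Delta_0/L$. By Lemma 5(a), replacing $(V_jN_j)_y$ with $a\phi_jC$ changes the bracket by at most $6\zeta\rho$. Hence

$$m_k=\sum_{j<k}\Omega_{kj}\big[a\phi_jC(f_j-f_k)+\xi_j\big],\qquad |\xi_j|\le2\rho. \tag{12}$$

**Step 3: The main terms cannot cancel.** Since $k<T$, Lemma 4 gives $(f_j-f_k)(T)=0$. Multiply (12) by $r^\top$ and apply (9) and (11). Using $|r|\le2T$ and $|m_k|\le\rho$, we obtain

$$2T\rho\,(1+2\Gamma)\ge0.64\,\epsilon ab\sum_{j<k}\Omega_{kj}(\Gamma-\Gamma_j).$$

The last sum satisfies

$$\sum_{i<k}\sum_{j\le i}\omega_{ij}(\Gamma-\Gamma_j)\ \ge\ \sum_{i<k}(\Gamma_{i+1}-\Gamma_i)(\Gamma-\Gamma_i)\ \ge\ \int_0^\Gamma(\Gamma-t)\,dt=\frac{\Gamma^2}2.$$

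For $\Gamma\ge1/10$, we have $\Gamma^2/(1+2\Gamma)\ge1/120$. Thus $\rho\ge\epsilon ab/(750T)$. By (9),

$$\rho^2\ge\frac{\epsilon^2\Delta_0^2}{4.5\cdot10^6\,T^3},$$

which implies (4). ∎

### A.4 Proof of Theorem 2

At least one round is needed, so assume $\epsilon^2\Delta_0\ge10^7$. For $T=1$, the matrix $V$ is a row vector, $a|C|=b$ and $\|H_K\|_2=1+|V_y|^2$.

By Lemma 5(c), there is a first index $k\le\ell$ that is not early. Lemma 5(a) gives

$$|V_{y,k}|\ge\Gamma_k(0.8\epsilon b-3\zeta)\ge0.07\,\epsilon b.$$

Consider any iterate up to round $\ell$ with $|V_y|\ge0.03\epsilon b$. Its gap is at least $\frac34|V_y|^2>1$. Its gap is also at most $\Delta_0$, so $|V_e|\le1.7b$. By (6),

$$|(VN)_y|\le|V_y|+2\epsilon b\le68|V_y|.$$

Since $2\eta/p\le2/|V_y|^2$, the next update changes $V_y$ by at most $136/|V_y|\le4600/(\epsilon b)$.

Before the gap can reach one, $|V_y|$ must fall from at least $0.07\epsilon b$ to below $0.03\epsilon b$. This takes at least $0.04\,\epsilon^2b^2/4600\ge10^{-7}\epsilon^2\Delta_0$ rounds. ∎

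### A.5 Proof of Theorem 3

If $\Phi_0=0$, then $K_0=K_*$ and there is nothing to prove. Otherwise, assume inductively that $K=K_k$ is stabilising, $\Phi_k\le\Phi_0$ and $H_K\preceq2H_{K_0}$. Put

$$s=2\eta\le1/\|H_K\|_2,\qquad E=E_K,\qquad Z=E(\Sigma_K\widehat\Sigma_K^{-1}-I).$$

Then $K_{k+1}=K-s(E+Z)$.

**Step 1: The error under other policies.** The rows of $Z$ lie in the discarded eigenspace. The distortion bound gives

$$\|Z\|_F\le D\|E\|_F,\qquad \|Z\|_{\Sigma_K}^2\le2\lambda_n(\Sigma_K)\|Z\|_F^2.$$

Set $\nu=\sqrt\mu\,(1+\sqrt\Lambda)$, and note that $\gamma\sqrt{\Delta(K)}\le\sqrt{\mu\Lambda}$. Apply (7) with $Y=W$ to a unit row eigenvector of $\Sigma_*$ for the eigenvalue $\mu$. This gives $\sqrt{\lambda_n(\Sigma_K)}\le\nu$. Applying (7) to $Z$ then gives $\|Z\|_{\Sigma_*}\le(\sqrt2+1)\nu\|Z\|_F$.

Let $K'$ be any stabilising gain with $\Phi(K')\le2\Phi_0$, and put $Y'=\mathcal T_{K'}(\Sigma_*)\succeq\Sigma_*$. Using (7) with $Y=\Sigma_*$, and then (5),

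$$\|Z\|_{Y'}\le\sqrt\tau\,\|Z\|_{\Sigma_*}+\sqrt{2\mu\Lambda}\,\|Z\|_F\le4\sqrt\tau\,\nu D\|E\|_F\le\tfrac12\|E\|_{\Sigma_*}. \tag{13}$$

**Step 2: Stability and contraction.** For $K'=K-t(E+Z)$ with $0\le t\le s$, the bracket in (1) is at most $t(Z^\top Z-E^\top E)$ in the semidefinite order. Whenever $K'$ is stabilising and $\Phi(K')\le2\Phi_0$, (13) gives

$$\Phi(K')\le\Phi(K)+t\big(\|Z\|_{Y'}^2-\|E\|_{Y'}^2\big)\le\Phi(K)-\tfrac34t\|E\|_{\Sigma_*}^2. \tag{14}$$

For positive definite $Q,R,Y$, the function $\operatorname{tr}(P_KY)$ is continuous on the open set of stabilising gains and has compact sublevel sets (Bu et al., 2019, Lemmas 3.6–3.7 and Corollary 3.7.1). Consider the set of $t\in[0,s]$ for which $K'$ is stabilising and $\Phi(K')\le2\Phi_0$. It is closed and contains zero. It is also relatively open, because (14) gives $\Phi(K')\le\Phi_0$ on it. Hence it equals $[0,s]$.

Next take $K'=K_*$ in (1). The bracket is at least $-E^\top H_K^{-1}E$. Since $H_K\succeq H_*$,

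$$\Phi(K)\le\frac{\tau}{\lambda_{\min}(H_*)}\|E\|_{\Sigma_*}^2.$$

Together with (14) at $t=s$, this proves the claimed contraction.

**Step 3: The curvature stays bounded.** By (1) and (8),

$$H_{K_{k+1}}-H_{K_k}\preceq\chi_kH_{K_{k+1}},\qquad \chi_k:=s\gamma^2\|Z\|_F^2\le\frac{4\gamma^2D^2}{3\mu}(\Phi_k-\Phi_{k+1}),$$

where the last inequality uses (14). Summing over the completed rounds gives $\sum_{j\le k}\chi_j\le\frac43D^2\Lambda\le1/48$. Therefore

$$H_{K_{k+1}}\preceq\prod_{j\le k}(1-\chi_j)^{-1}H_{K_0}\preceq\tfrac{48}{47}H_{K_0},$$

which closes the induction. ∎

### A.6 Proof of Corollary 1

**Part 1.** On a normalised instance, $\Lambda\le4\Delta_0/3$, so $8\sqrt\tau(1+\sqrt\Lambda)\le16\sqrt{\Delta_0}$. Theorem 3 gives $\Delta_k\le(13/16)^k\Delta_0$, and $(13/16)^7<1/4$.

**Part 2.** Set $\epsilon=D/3\ge4/\sqrt{\Delta_0}$. Take scalar states $(c,y,e)$ and one input, with

$$c^+=Le+w^c,\qquad y^+=-u+w^y,\qquad e^+=w^e.$$

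Let $W=W_\circ$, $Q=I/2$, $R=\Sigma_\sigma=1/2$ and $K_0=(0,0,\sqrt{\Delta_0})$. Again $A^2=0$, $AB=0$ and $B^\top A=0$. The calculation in Lemma 1 shows that $K_*=0$, that the instance is normalised, and that

$$X_{K_0}=K_0^\top K_0,\qquad E_{K_0}=K_0,\qquad \Sigma_{K_0}=W_\circ+vv^\top,\qquad v=(L,\sqrt{\Delta_0},0).$$

The distortion is at most $3\epsilon=D$. Lemma 2 applies to this covariance, so the $(e,y)$-entry of $N$ is at least $\epsilon-9\Delta_0^{-3}$.

The $y$-axis is an eigendirection of $A-BK_1$, and its eigenvalue is the $y$-entry of $K_1=K_0-(2\eta/p)K_0N$. For $\eta=1/4$ and $p\le5/4$, its modulus is at least

$$0.4\sqrt{\Delta_0}\,(\epsilon-9\Delta_0^{-3})>1.$$

**Part 3.** Set $\epsilon=D/3$, and let $T$ be the stated number of rounds. If $T=0$, the bound is trivial on $\mathcal P_1$. Otherwise use $\mathcal P_T$, which is normalised by Lemma 1. By (4), a run reaching $\Delta_0/4$ in fewer than $T$ rounds has some gap at least $\frac{10}{9}M\Delta_0$, a contradiction. ∎
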